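# CLOSED FORMS FOR THE STATIONARY DENSITY OF STOCHASTIC DAMPING HAMILTONIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a particle with position $X_t$ and velocity $Y_t$, subject to a polynomial potential $D$, a polynomial damping $c(X_t)$ and a white noise acting on the velocity only. When $c$ is not constant, no formula is known for the stationary density $p$, which is therefore estimated or computed numerically. We ask whether a formula exists. A closed form may involve finitely many algebraic operations, exponentials, primitives and solutions of linear differential equations, so that Airy, Bessel and hypergeometric functions are allowed. We prove that $p$ has a closed form if and only if $c$ is constant. The only systems left undecided have $\deg D=2\deg c+2$ and leading coefficients in an explicit sequence of resonances. For the Van der Pol Oscillator, and for motion in an anharmonic polynomial well driven by coloured noise, the stationary Fokker–Planck equation has no non-zero closed-form solution at all, even locally.

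**Keywords:** hypoelliptic diffusion, stationary density, Van der Pol Oscillator, differential Galois theory.

**AMS Subject Classification:** Primary 60H10; Secondary 12H05, 35Q84, 62M05.

## 1. INTRODUCTION

This paper is about the stationary density $p$ of the hypoelliptic system

$$
dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t)Y_t+D'(X_t)\big)dt, \tag{1}
$$

where the damping $c$ and the potential $D$ are polynomials, $\sigma>0$, and $W$ is a Brownian motion. If $c$ is constant, $p$ is proportional to $\exp(-2cH/\sigma^2)$, with $H=y^2/2+D(x)$. Already for the Van der Pol Oscillator, where $c(x)=x^2-1$ and $D(x)=x^2/2$, no formula is known.

Comte et al. [2017] give the lack of a formula as their reason for estimating $p$ non-parametrically. In their Van der Pol example they attribute it to the fact that $c$ is not constant, and they obtain the reference density by finite differences. The non-parametric approach is also that of Cattiaux et al. [2014], Delattre et al. [2022] and Dexheimer and Strauch [2022]. Our aim is to decide whether the explanation is a theorem: *does a non-constant damping rule out every closed form?*

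Exact stationary densities have long been sought in random vibration theory; see Caughey [1971], Caughey and Ma [1982], and Lin and Cai [1988]. These works construct solvable families, such as dampings that are functions of $H$. They do not show that a system outside these families is unsolvable. The same situation prevails for coloured noise [Hänggi and Jung, 1995].

Impossibility results are available without noise. Odani [1995] proved that the Van der Pol limit cycle is not algebraic. Demina [2021], building on Singer [1992], classified the polynomial Liénard systems with a Liouvillian first integral, apart from some resonant cases. With noise, Lee and Trutnau [2026] exclude exponentials of polynomials as invariant densities of certain elliptic diffusions. We know of no earlier result that excludes even the elementary functions for the noisy Van der Pol Oscillator.

We answer the question positively, for all degrees and all noise levels, with one explicit sequence of undecided resonances when $\deg D=2\deg c+2$. We first show that any closed-form solution of the Fokker–Planck equation satisfies a linear differential equation in the velocity, with coefficients polynomial in the velocity. This step holds for velocity-dependent dampings too. We then show that such an equation cannot exist, by following its leading terms at infinity. That leading terms are constrained by a Hamiltonian flow is an idea from the theory of non-holonomic $\mathcal D$-modules; see Stafford [1985] and especially Bernstein and Lunts [1988]. The Hamilton–Jacobi equation that we meet is of the kind studied at weak noise by Graham and Tél [1984].

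Assumptions and definitions are collected in Section 2. Section 3 treats a general polynomial damping, and Section 4 states the results for (1). Section 5 applies them to classical oscillators. All proofs are in Section 6.

## 2. USEFUL DEFINITIONS AND RESULTS

### 2.1. Assumptions on equation (1)

Except in Section 3, we work under the following assumption.

**(A)** $c$ and $D$ are real polynomials of even degree with positive leading coefficients, and $D$ is not constant.

We write $m=\deg c$, $n=m+1$ and $U=D'$. The leading coefficients of $c$ and $U$ are denoted by $\gamma$ and $\alpha$.

Let $F(x)=\int_0^x(c-\gamma/2)$. The function $\frac12(y+F)^2+D+\frac\gamma2\int_0^xF$ tends to $+\infty$ at infinity. The generator maps it to $\frac12(\sigma^2-\gamma y^2)-FU$, which tends to $-\infty$. Hence (1) does not explode and has an invariant probability [Khasminskii, 2012]. By hypoellipticity and controllability, this probability is unique, and it has a smooth density $p$ that vanishes on no open set; see also Wu [2001].

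Dividing $X$ and $Y$ by $\sigma$, we assume $\sigma=1$. With $\partial=\partial_y$ and $g=c(x)y+U(x)$, the density solves

$$
\psi_x=L\psi,\qquad L=\frac1y\Big(\frac12\partial^2+g\,\partial+g_y\Big). \tag{2}
$$

**Definition 1.** The system is *resonant* if $m>0$, $\deg D=2n$ and, for some integer $N\ge2$,

$$
\frac{\alpha}{\gamma^2}=\frac{(N+1)(nN-2n+1)}{(2nN-n+1)^2}.
$$

This condition is not affected by the normalization of $\sigma$.

### 2.2. About closed forms

Let $K\subset E$ be fields of meromorphic functions on a bidisc of $\mathbb C^2$, stable under $\partial_x$ and $\partial_y$. The extension is *Picard–Vessiot* if $E$ is generated over $K$ by the entries of an invertible matrix $M$ such that $M_xM^{-1}$ and $M_yM^{-1}$ have entries in $K$.

**Definition 2.** A function has a *closed form* if, on some bidisc, it belongs to the last field of a finite tower of Picard–Vessiot extensions starting from $\mathbb C(x,y)$. The density $p$ has a closed form if it coincides with such a function near some point of $\mathbb R^2$.

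This class is stable under algebraic operations, exponentials, logarithms and integration of closed $1$-forms. It is also stable under $u\mapsto f(u)$ whenever $f$ solves a linear differential equation with polynomial coefficients. It contains the elementary, Liouvillian and holonomic functions.

Now let $K\supset\mathbb C(x,y)$ be any field with commuting derivations $\partial_x,\partial$. For $P\in K[\partial]$, put $\nabla P=P_x+PL$. Then $\partial_x(P\psi)=(\nabla P)\psi$ whenever $\psi$ solves (2).

**Definition 3.** A monic operator $A\in K[\partial]$ of order $r\ge1$ is *compatible* if $\nabla A\in K[\partial]A$.

This means that the left ideal $K[\partial]A$ is stable under $\nabla$. It also means that (2) and $A\psi=0$ form a completely integrable linear system for $(\psi,\dots,\partial^{r-1}\psi)$. Two consequences will be used repeatedly.

- The minimal monic annihilator of a non-zero solution of (2), when it exists, is compatible.
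- If a compatible operator has a non-zero left multiple over a differential subfield containing $\mathbb C(x,y)$, then its minimal monic left multiple over that subfield is compatible.

Finally, $\partial-B$ is compatible if and only if

$$
B_x=\partial\left[\frac{\frac12(B^2+B_y)+gB+g_y}{y}\right]. \tag{3}
$$

## 3. CLOSED-FORM SOLUTIONS IN THE CASE OF A GENERAL POLYNOMIAL DAMPING

In this section $g$ is an arbitrary polynomial in $(x,y)$.

**Proposition 1.** *Let $\psi$ be a solution of (2) that has a closed form and is holomorphic near $(x_0,y_0)$. There is a disc $\Delta$ around $x_0$ such that $\psi$ extends holomorphically to $\Delta\times\mathbb C$ and satisfies a non-trivial equation*

$$
\sum_{j=0}^r a_j(x,y)\,\partial^j\psi=0,
$$

*with coefficients polynomial in $y$ and meromorphic in $x\in\Delta$.*

Thus the nesting of special functions permitted by Definition 2 always collapses to a single linear equation in the velocity.

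## 4. CLOSED-FORM SOLUTIONS IN THE CASE OF A POSITION-DEPENDENT DAMPING

### 4.1. The Hamilton–Jacobi equation at infinity

Assume $m>0$. Give $x$ the weight $1$ and $y$ the weight

$$
s=\max\big(n,\tfrac12\deg D\big).
$$

The part of highest weight of $g$ is $g_0=\gamma_0x^{s-1}y+\alpha_0x^{2s-1}$. Here $\gamma_0=\gamma$ if $\deg D\le2n$, $\alpha_0=\alpha$ if $\deg D\ge2n$, and each is zero otherwise. For $B$ of weight $2s-1$, the leading part of (3) is

$$
\eta_x=\partial\left[\frac{\frac12\eta^2+g_0\eta}{y}\right]. \tag{4}
$$

With $\eta=x^{2s-1}v(z)$ and $z=y/x^s$, this becomes

$$
z(v+Q)\,v'=v\Big(\frac v2+\alpha_0+(2s-1)z^2\Big),\qquad Q(z)=sz^2+\gamma_0z+\alpha_0. \tag{5}
$$

**Proposition 2.** *If $m>0$ and the system is not resonant, (5) has no non-zero algebraic solution.*

### 4.2. Main results

When the damping dominates at infinity, the obstruction is local and does not use the integrability of $p$.

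**Theorem 1.** *Assume (A) and $\deg D\le2\deg c$. Then (2) has no non-zero closed-form solution on any bidisc.*

For the stationary density, all degrees can be treated.

**Theorem 2.** *Assume (A) and that the system is not resonant. Then $p$ has a closed form if and only if $c$ is constant.*

**Remark 1.** We do not know whether Theorem 2 holds in the resonant cases. Proposition 2 is false at the first resonance, $\alpha/\gamma^2=3/(3n+1)^2$, where $v=-\frac23(z+\sqrt{3\alpha})^2$ solves (5). The theorems concern the joint density, not its marginals. They do not cover special functions defined only by non-linear differential equations, such as Weierstrass or Painlevé functions.

## 5. EXAMPLES

### 5.1. The Harmonic Oscillator

For quadratic $D$ and constant $c$, the density is Gaussian. If $\deg D\le4$, every non-constant $c$ allowed by (A) falls under Theorem 1. Hence adding $\varepsilon x^2$ to the damping destroys all closed-form solutions, however small $\varepsilon>0$ is.

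### 5.2. The Van der Pol Oscillator

Let $c=c_1x^2-c_2$ and $D=\omega_0^2x^2/2$, with $c_1,\omega_0,\sigma>0$. By Theorem 1, the equation that Comte et al. [2017, equation (24)] solve numerically has no non-zero closed-form solution. This remains true if a Duffing term $\beta x^4$, $\beta>0$, is added to $D$.

It matters that the damping depends on the position alone. The velocity-dependent damping $x^2+y^2-1$, with $D=x^2/2$, belongs to Caughey's family and gives $p\propto\exp(-2(H^2-H)/\sigma^2)$.

### 5.3. Coloured noise

Consider $dX=(\xi-\Gamma'(X))dt$ and $d\xi=-\lambda\xi\,dt+\sigma dW$, where $\lambda>0$ and $\Gamma$ is a confining polynomial. The change of variable $Y=\xi-\Gamma'(X)$ gives (1) with $c=\lambda+\Gamma''$ and $D=\lambda\Gamma$. Theorem 1 applies as soon as $\deg\Gamma\ge4$. So the stationary density of $(X,\xi)$ has a closed form if and only if $\Gamma$ is quadratic.

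## REFERENCES

- J. Bernstein and V. Lunts. On non-holonomic irreducible D-modules. *Invent. Math.*, 94:223–243, 1988.
- P. Cattiaux, J.R. León, and C. Prieur. Estimation for stochastic damping Hamiltonian systems under partial observation. I. Invariant density. *Stochastic Process. Appl.*, 124:1236–1260, 2014.
- T.K. Caughey. Nonlinear theory of random vibrations. *Adv. Appl. Mech.*, 11:209–253, 1971.
- T.K. Caughey and F. Ma. The exact steady-state solution of a class of non-linear stochastic systems. *Int. J. Non-Linear Mech.*, 17:137–142, 1982.
- F. Comte, C. Prieur, and A. Samson. Adaptive estimation for stochastic damping Hamiltonian systems under partial observation. *Stochastic Process. Appl.*, 127:3689–3718, 2017.
- S. Delattre, A. Gloter, and N. Yoshida. Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. *Ann. Inst. H. Poincaré Probab. Statist.*, 58:1998–2028, 2022.
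- M.V. Demina. Integrability and solvability of polynomial Liénard differential systems. arXiv:2110.14306, 2021.
- N. Dexheimer and C. Strauch. Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190, 2022.
- R. Graham and T. Tél. On the weak-noise limit of Fokker–Planck models. *J. Stat. Phys.*, 35:729–748, 1984.
- P. Hänggi and P. Jung. Colored noise in dynamical systems. *Adv. Chem. Phys.*, 89:239–326, 1995.
- J.E. Humphreys. *Linear Algebraic Groups*. Springer, 1975.
- R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, second edition, 2012.
- E.R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- H. Lee and G. Trutnau. Weighted Helmholtz–Hodge decompositions, Lyapunov functions, and invariant measures. arXiv:2605.25715, 2026.
- Y.K. Lin and G.Q. Cai. Exact stationary response solution for second order nonlinear systems under parametric and external white noise excitations: Part II. *J. Appl. Mech.*, 55:702–705, 1988.
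- K. Odani. The limit cycle of the van der Pol equation is not algebraic. *J. Differential Equations*, 115:146–152, 1995.
- M. van der Put and M.F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.
- M.F. Singer. Liouvillian first integrals of differential equations. *Trans. Amer. Math. Soc.*, 333:673–688, 1992.
- J.T. Stafford. Non-holonomic modules over Weyl algebras and enveloping algebras. *Invent. Math.*, 79:619–638, 1985.
- H.L. Turrittin. Asymptotic expansions of solutions of systems of ordinary linear differential equations containing a parameter. In *Contributions to the Theory of Nonlinear Oscillations II*, 81–116. Princeton, 1952.
- L. Wu. Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stochastic Process. Appl.*, 91:205–238, 2001.
- M. Zerner. Domaines d'holomorphie des fonctions vérifiant une équation aux dérivées partielles. *C. R. Acad. Sci. Paris*, 272:1646–1648, 1971.

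## 6. PROOFS

### 6.1. Useful results on differential operators

For a monic operator $A=\sum_{j\le r}a_j\partial^j$, define $c_{N,j}$ by

$$
\partial^N\equiv\sum_{j<r}c_{N,j}\partial^j\pmod{K[\partial]A}.
$$

The $c_{N,j}$ are polynomials in the $a_i$ and their $\partial$-derivatives. Part (i) of the next lemma is an instance of the continuation principle of Zerner [1971].

**Lemma 1.** *(i) A holomorphic solution of (2) on a bidisc $\Delta\times\Delta'$ extends to $\Delta\times\mathbb C$.*

*(ii) Let $A$ be compatible, with coefficients meromorphic near $(x_0,y_0)$ and holomorphic at $(x_0,y)$ for all $y\ne y_0$ close to $y_0$. Then the orders of the poles of the $c_{N,j}(x_0,\cdot)$ at $y_0$ are bounded uniformly in $N$.*

*Proof.* (i) Let $J$ denote integration in $y$ from the centre of $\Delta'$. Then $\psi=\psi_0+T\psi$, where $T=2J^2y\partial_x-2Jg$ and $\psi_0$ is affine in $y$. In the expansion of $T^N$, a word with $j$ derivatives in $x$ contains $N+j$ integrations. Apply Cauchy's inequality with a loss of radius of order $1/N$ at each derivative. On compact sets, the word is then bounded by $C^NN^j/(N+j)!\le C^N/N!$. Hence $T^N\psi\to0$ on the bidisc, and $\sum_NT^N\psi_0$ converges on $\Delta\times\mathbb C$.

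(ii) Near a point $(x_0,y_1)$ with $y_1\ne0,y_0$ close to $y_0$, the integrable system has $r$ solutions whose Wronskian $\mathcal W$ does not vanish. By (i), they extend to $\Delta\times\mathbb C$ for a small disc $\Delta\ni x_0$. By Cramer's rule, each $\mathcal Wc_{N,j}$ is holomorphic near $(x_0,y_0)$. The order of $\mathcal W(x_0,\cdot)$ at $y_0$ is therefore a bound. □

We now recall the language of Newton polygons. A *weight* $\omega$ on $K$ is the opposite of a real valuation. Suppose that $\omega(\partial f)\le\omega(f)+e_*$ for all $f$, and give $\partial$ a weight $e>e_*$.

The operator $A$ then has weight $\omega(A)=\max_j(\omega(a_j)+je)$. Its *initial form* $\bar A(\eta)$ is the sum of its terms of that weight, with $\partial$ replaced by a commuting variable $\eta$. Initial forms are multiplicative. We call $e$ a *slope* if $\bar A$ has a non-zero root. For monic $A$, put

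$$
e(A)=\max\Big(e_*,\ \max_{j<r}\frac{\omega(a_j)}{r-j}\Big).
$$

This is the largest slope whenever it exceeds $e_*$.

The operator $\partial-B$ is a right factor of $A$ if and only if

$$
\sum_ja_jR_j(B)=0,\qquad R_j(B)=(\partial+B)^j1. \tag{6}
$$

If $\omega(B)>e_*$, the initial form of $R_j(B)$ is $\bar B^j$. In that case (6) shows that $\bar B$ is a root of $\bar A$ for $e=\omega(B)$.

**Lemma 2.** *Let $\mathbb F$ be one of the following fields.*

*(a) The Puiseux series in $1/y$ over an algebraically closed $\partial_x$-field $k\supset\mathbb C(x)$ in which every linear differential equation has a full set of solutions. Here $\omega$ is the degree in $y$, and $e_*=-1$.*

*(b) The Puiseux series in a constant $\varepsilon$ over a field $\Omega\supset\mathbb C(x,y)$ that is differentially closed for $\partial_x,\partial$. Here $\omega(\varepsilon)=-1$, and $e_*=0$.*

*Every compatible $A\in\mathbb F[\partial]$ has a compatible right factor $\partial-B$ with $B\in\mathbb F$. If $e(A)>e_*$, one can take $\omega(B)=e(A)$.*

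*Proof.* We first find a right factor $\partial-B_0$ with the required weight, ignoring compatibility. In case (a), this is the Hukuhara–Levelt–Turrittin theorem on formal solutions [van der Put and Singer, 2003, Chapter 3].

In case (b) it follows from the Newton polygon method [Turrittin, 1952], which we recall. Multiply the operator by a power of $\varepsilon$ so that the largest weight of its coefficients is $0$. If its reduction at $\varepsilon=0$ has positive order, we can construct term by term a solution $f$ of weight $0$, and $\partial-f_y/f$ is a right factor. Otherwise take the smallest positive slope $e$ and a non-zero root $b\varepsilon^{-e}$ of the initial form, of multiplicity $\mu$. Replace $\partial$ by $\partial+b\varepsilon^{-e}$ and start again.

The successive slopes decrease. The multiplicity $\mu$ never increases, and it drops whenever the common denominator of the exponents grows. So the procedure stops. The sum of the shifts and of the final $f_y/f$ is $B_0$. If the first shift is made with the slope $e(A)$, then $\omega(B_0)=e(A)$.

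The same argument applies to $\partial_x$ over the Puiseux series with coefficients in $k_\Omega=\ker(\partial|_\Omega)$. Hence every simple differential module over that field has dimension one.

We now make the factor compatible. Let $\mathbb F'=\mathbb F[\log y]$ in case (a), and $\mathbb F'=\mathbb F$ in case (b). Choose $C\in\mathbb F'$ with $\partial C=\partial_xB_0$, and introduce a symbol $\mathsf e$ with $\partial\mathsf e=B_0\mathsf e$ and $\partial_x\mathsf e=C\mathsf e$. The kernel of $A$ in $\mathbb F'\mathsf e$ is non-zero, and it is finite-dimensional over the $\partial$-constants. By compatibility it is stable under $\partial_x-L$, which acts on it as a connection. It therefore contains a vector $f\mathsf e\ne0$ with

$$
(\partial_x-L)(f\mathsf e)=\lambda f\mathsf e,\qquad\partial\lambda=0.
$$

In case (a), the highest power of $\log y$ in this identity shows that $C$ has no logarithmic term. We may then replace $f$ by its leading coefficient in $\log y$. So $f\in\mathbb F$ in both cases, and $B=B_0+f_y/f$ solves (3) and (6). Finally, $\omega(f_y/f)\le e_*$. □

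For $\theta\in\mathbb R$, let $\omega_\theta$ be the monomial weight on $\mathbb C(x,y)$ with $\omega_\theta(x)=\theta$ and $\omega_\theta(y)=1$. Here $e_*=-1$. For each $f\ne0$, the function $\theta\mapsto\omega_\theta(f)$ is continuous and piecewise affine.

**Lemma 3.** *Let $A\in\mathbb C(x,y)[\partial]$ be compatible with an operator $L=h_2\partial^2+h_1\partial+h_0$ with rational coefficients, where $\omega_\theta(h_0)\le-\theta$. Let $e>-1$. Attach to the three terms of*

$$
\eta_x=\partial(\bar h_2\eta^2)+\partial(\bar h_1\eta)
$$

*the numbers $-\theta$, $\ \omega_\theta(h_2)+e-1$ and $\omega_\theta(h_1)-1$, respectively. Then every root $\eta(x,y)$ of $\bar A$ solves the equation obtained by keeping only the terms with the largest number.*

*Proof.* Let $\mu$ be the largest number. The operator $A_x+[A,L]$ is a left multiple of $A$. A commutator has weight at most the sum of the weights minus $e+1$, and its part of that weight is the Poisson bracket of the initial forms. Thus $A_x+[A,L]$ has weight at most $\omega_\theta(A)+\mu$, and its part of that weight is

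$$
\mathcal X\bar A=\kappa\bar A_x+h_y\bar A_\eta-h_\eta\bar A_y.
$$

Here $h$ is the sum of the retained terms $\bar h_i\eta^i$, and $\kappa\in\{0,1\}$ indicates whether $\eta_x$ is retained. So $\bar A$ divides $\mathcal X\bar A$. In characteristic zero, each linear factor of $\bar A$ then divides its own image under $\mathcal X$, which is the assertion. □

### 6.2. Proof of Proposition 1

**• One transcendental step.**

Let $K\subset E=K(t)$ be differential fields of meromorphic functions on a bidisc, with $t$ transcendental over $K$. Suppose that either $t_x,t_y\in K$ (primitive case) or $t_x/t,t_y/t\in K$ (exponential case). Suppose also that $K$ contains $x$, $\sqrt y$, $\log y$ and every $\partial$-constant of $E$.

We claim that every compatible $A\in E[\partial]$ has a non-zero left multiple in $K[\partial]$. It suffices to show that the $c_{N,j}$, as rational functions of $t$, have finitely many poles, of bounded order, including at infinity. They then span a finite-dimensional $K$-space, so the classes of the $\partial^N$ are linearly dependent over $K$.

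*The pole $t=\infty$, and $t=0$ in the exponential case.* Suppose that some $a_j$ has such a pole. Let $\Omega\supset E$ be differentially closed. Replace $t$ by the appropriate one of $t^\varepsilon=t+1/\varepsilon$, $t/\varepsilon$ or $\varepsilon t$. This is a differential $K$-embedding of $E$ into $\Omega((\varepsilon))$, and the image of $A$ has a positive slope. Lemma 2 gives a compatible right factor $\partial-B$ of this image, with

$$
B=\sum_{l\ge0}b_l\,\varepsilon^{(l-l_0)/q},\qquad l_0\ge1,\quad b_0\ne0.
$$

Equation (3) gives $\partial(b_0^2/y)=0$. For $l\ge1$, it expresses $\partial(b_0b_l/y)$ as a polynomial in $x$, $y^{\pm1}$, $b_0,\dots,b_{l-1}$ and their derivatives. By induction, $b_l\in k_\Omega[y^{\pm1/2},\log y]$. Hence $B\in K'((\varepsilon^{1/q}))$, where $K'=Kk_\Omega$.

The fields $E$ and $k_\Omega$ are linearly disjoint over the $\partial$-constants of $E$, and these lie in $K$. Thus $t$ is transcendental over $K'$, and $t^\varepsilon$ is transcendental over $K'((\varepsilon^{1/q}))$. After clearing denominators, (6) is a polynomial relation for $t^\varepsilon$ over that field, so all its coefficients vanish. One of them gives $\sum_{j\le r}\kappa_jR_j(B)=0$ with $\kappa_j\in K$ and $\kappa_r\ne0$. This is impossible, since $R_j(B)$ has weight $jl_0/q$.

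So the $a_j$ have no such pole. Neither do the $c_{N,j}$, because $\partial$ preserves this property.

*The other poles.* They lie at the finitely many monic irreducible factors $\pi\in K[t]$ of the denominators of the $a_j$. Such a $\pi$ does not divide $\partial\pi$. Otherwise $\pi$ in the primitive case, or $\pi/t^{\deg\pi}$ in the exponential case, would be a $\partial$-constant outside $K$.

Write each non-zero $c_{N,j}$ as a power of $\pi$ times a quotient of polynomials prime to $\pi$. Choose a point $(x_0,y_0)$ at which $t$ and the non-zero coefficients of $\pi$, of $\partial\pi$ and of these polynomials are holomorphic and non-zero. Require the same of the resultants of $\pi$ with $\partial\pi$ and with these polynomials. These are countably many conditions, so such a point exists.

There is a differential $K$-automorphism of $E$, of the form $t\mapsto t+\lambda$ or $t\mapsto\lambda t$, after which $\pi$ vanishes at $(x_0,y_0)$. This zero is simple on the line $x=x_0$. Hence the order at $y_0$ of the transform of $c_{N,j}$ on that line equals the $\pi$-adic order of $c_{N,j}$. Lemma 1(ii), applied to the transform of $A$, bounds these orders. The claim follows.

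**• One Picard–Vessiot step.**

Let $E/K$ be Picard–Vessiot, with $K$ containing $x$, $\sqrt y$, $\log y$ and the $\partial$-constants of $E$. We use three standard facts [Kolchin, 1973, Chapter VI; Humphreys, 1975].

- The Galois group $G$ is a linear algebraic group over $\mathbb C$, with fixed field $K$.
- If a closed subgroup $H$ is isomorphic to $\mathbb G_a$ or $\mathbb G_m$, then $E=E^H(t)$, with $t$ transcendental and respectively primitive or exponential.
- The identity component of $G$ is a finite product $H_l\cdots H_1$ of such subgroups.

Let $A_0=A\in E[\partial]$ be compatible. By the first step, we can choose successively a compatible left multiple $A_i$ of $A_{i-1}$ with coefficients in $E^{H_i}$. Then $A_l$ is a left multiple of $h_l\cdots h_1A$ for all $h_i\in H_i$. Since $G$ has finitely many components, the left ideal $\bigcap_{h\in G}E[\partial]\,hA$ is non-zero. Its monic generator is $G$-invariant. It is therefore a left multiple of $A$ over $K$.

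**• Conclusion.**

We may assume $\psi\ne0$. By Lemma 1, $\psi$ extends to $\Delta\times\mathbb C$. Shrink the bidisc in the $y$-direction so that it avoids $y=0$, and let $k_0$ be the field of meromorphic functions on $\Delta$. Adjoin $k_0$, $\sqrt y$ and $\log y$ to every field of the tower. The extensions remain Picard–Vessiot, and the second step applies to each of them.

Starting from $\partial-\psi_y/\psi$ and descending the tower, we obtain a non-zero operator over $k_0[\sqrt y,\log y]$ that annihilates $\psi$. By monodromy around $y=0$, the functions $y^{i/2}\log^jy$, with $i\in\{0,1\}$ and $j\ge0$, are linearly independent over the meromorphic functions on $\Delta\times\mathbb C$. Expanding the operator along them gives a non-zero annihilator over $k_0[y]$. □

### 6.3. Proof of Proposition 2

Let $v_1,\dots,v_d$ be the conjugates of a non-zero algebraic solution. Each of them solves (5). Inserting a leading Puiseux term in (5) gives the following properties.

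- The $v_i$ have no finite pole. At a pole $z_0\ne0$ the term $zvv'$ would be unbalanced, and at $z_0=0$ the exponent would have to be $1/2$.
- They can vanish only at the roots of $zQ$.
- Their order at $z=0$ is at most $1$. If $\alpha_0\ne0$, a positive order must equal $1$. If $\alpha_0=0$, an order greater than $1$ leaves $\gamma_0z^2v'$ unbalanced.
- Their degree at infinity is at least $2-1/s$, since a degree smaller than $2$ must equal $(2s-1)/s$.

Thus $\Pi=\prod_iv_i$ is a polynomial with $\deg\Pi\ge(2-1/s)d$. The rational function $S=\sum_iz/v_i$ vanishes at infinity, and its poles are among the non-zero roots of $Q$.

Divide (5) by $v^2$ and sum over the conjugates. This gives

$$
QS'+\big((s-1)z-\gamma_0\big)S=\frac{z\Pi'}{\Pi}-\frac d2=\deg\Pi-\frac d2+\sum_\zeta\frac{l_\zeta\,\zeta}{z-\zeta}, \tag{7}
$$

where $\zeta$ runs over the distinct non-zero roots of $Q$ and $l_\zeta$ is the order of $\Pi$ at $\zeta$.

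Write $Q=s(z-\zeta)(z-\tau_\zeta\zeta)$. Since $\alpha_0,\gamma_0\ge0$, either $\tau_\zeta\ge0$ or $|\tau_\zeta|=1$. If $S$ has a pole of order $N$ at $\zeta$, the left side of (7) multiplies its leading coefficient by

$$
\zeta\,\big[2s-1-Ns+s(N+1)\tau_\zeta\big].
$$

For $N\ge2$, this factor would have to vanish. Then $\tau_\zeta=(sN-2s+1)/(s(N+1))$ is positive, which forces $\alpha_0\gamma_0>0$ and $s=n$. The relation $\alpha/\gamma^2=\tau_\zeta/(s(1+\tau_\zeta)^2)$ then gives exactly a resonance.

So $S$ has only simple poles, with residues

$$
r_\zeta=\frac{l_\zeta}{s-1+2s\tau_\zeta},\qquad\operatorname{Re}r_\zeta\ge-\frac{l_\zeta}{s+1}.
$$

Letting $z\to\infty$ in (7), we obtain

$$
\deg\Pi-\frac d2=-\sum_\zeta r_\zeta\le\frac{\deg\Pi}{s+1}.
$$

Together with $\deg\Pi\ge(2-1/s)d$, this gives $(2s-1)/(s+1)\le1/2$. Hence $s\le1$, a contradiction. □

### 6.4. Preliminary results for Theorems 1 and 2

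In this subsection, $m>0$ and the system is not resonant. For an operator $A$ with rational coefficients, $e(\theta)$ denotes $e(A)$ computed with $\omega_\theta$. It is continuous and piecewise affine in $\theta$.

**Lemma 4.** *If $A\in\mathbb C(x,y)[\partial]$ is compatible, then $e(\theta)$ is constant on $[0,1/s]$, and this constant is smaller than $2-1/s$.*

*Proof.* Lemma 3 applies on $[0,1/s]$. The first two numbers in that lemma are $-\theta$ and $e-2$. The third is smaller than $-\theta$, except at $\theta=1/s$, where it equals $-\theta$.

We first show that $2-\theta$ is never a slope. Let $\Theta$ be the set of $\theta\in[0,1/s]$ at which it is one. This set is closed. It does not contain $1/s$, since a non-zero root would then solve (4) and contradict Proposition 2.

Suppose that $\Theta\ne\emptyset$, and let $\theta_0<1/s$ be its maximum, which is rational. At $\theta_0$ there is a non-zero homogeneous root of $\bar A$ satisfying $\eta_x=\partial(\eta^2/(2y))$. The functions

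$$
\xi=\frac{\eta^2}{y},\qquad\chi=x+\frac{2y^2}{3\eta}
$$

are constant along the characteristics of this equation. Their weights are $3-2\theta$ and $\theta$. Choose coprime integers $a\ge1$, $b\ge0$ with $a\theta_0=b(3-2\theta_0)$.

On the graph of the root, $\chi^a/\xi^b$ is killed by the characteristic vector field and by the Euler vector field. These fields are independent, because the first kills $\xi$ and the second does not. So $\chi^a/\xi^b$ equals a constant $\kappa$. Put $f=\chi^a-\kappa\xi^b$ if $\kappa\ne0$, and $f=\chi$ otherwise. Then $f$ is irreducible in

$$
\mathbb C[\chi,\xi^{\pm1},\eta^{\pm1}]=\mathbb C[x,y^{\pm1},\eta^{\pm1}],
$$

so it divides $\bar A$ in $\mathbb C(x,y)[\eta^{\pm1}]$.

Take $\theta$ slightly larger than $\theta_0$, and $e=2-\theta$. The new initial form of $A$ is the initial form of $\bar A$. It is divisible by the initial form of $f$, which is a power of $\chi$ since $a\theta>b(3-2\theta)$. As $\chi$ has a non-zero root in $\eta$, we get $\theta\in\Theta$. This contradicts the choice of $\theta_0$, so $\Theta$ is empty.

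At $\theta=0$, a slope $e>2$ would give a root $\beta(x)y^e\ne0$ with $\partial(\eta^2/y)=0$, which is impossible. By continuity, $e(\theta)<2-\theta$ on all of $[0,1/s]$.

Finally, let $\theta<1/s$ and $e(\theta)>-1$. For $e=e(\theta)$, Lemma 3 gives $\eta_x=0$ for every root of the monic polynomial $\bar A$. Its coefficients are thus independent of $x$. Away from finitely many $\theta$ these coefficients are monomials, and the derivative of $\omega_\theta(a_j)$ in $\theta$ is the exponent of $x$ in $\bar a_j$. Hence $e(\theta)$ has derivative zero on each affine piece. □

**Lemma 5.** *Let $A\in k_0(y)[\partial]$ be compatible, where $k_0$ is the field of meromorphic functions on a disc. Let $e(A)$ be computed with the degree in $y$. Then there exist*

- *a Puiseux series $B=\sum_jb_j(x)y^j$ in $1/y$ that solves (3), has coefficients in $\mathbb C[x]$, and has degree $e(A)$ if $e(A)>-1$;*
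- *a compatible operator $A_0\in\mathbb C(x,y)[\partial]$ with right factor $\partial-B$.*

*Proof.* Let $k$ be the Picard–Vessiot closure of $k_0$; its field of constants is $\mathbb C$. Lemma 2(a) gives a compatible right factor $\partial-B$ of $A$, with exponents $j\in\frac1q\mathbb Z$. The degree $d$ of $B$ is at most $2$, since otherwise $\partial(B^2/y)$ would be unbalanced in (3).

Suppose that $d=2$. Then $b_2'=\frac32b_2^2$. After a translation in $x$, we have $b_2=-2/(3x)$. For $j<2$, the coefficient of $y^j$ in (3) gives

$$
b_j'+\frac{2(j+1)}{3x}\,b_j=\text{a polynomial in $x$ and the $b_l$, $l>j$}.
$$

Hence all $b_j$ lie in $\mathcal R=\mathbb C[x^{\pm1/(3q)},\log x]$. Give $x$, $y$ and $\log x$ the weights $1$, $s$ and $0$. The homogeneous solution $x^{-2(j+1)/3}$ has exponent strictly smaller than $2s-1-sj$. By descending induction,

$$
b_j=\beta_jx^{2s-1-sj}+\text{terms of lower weight},\qquad\beta_j\in\mathbb C.
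$$

So the leading part $\bar B=x^{2s-1}v(y/x^s)$ is a non-zero formal solution of (4).

Clear denominators in (6), and expand its coefficients in a basis of $k$ over the fraction field of $\mathcal R$. We obtain a non-trivial linear relation between the $R_j(B)$ with coefficients in $\mathcal R[y]$. Its terms of highest weight, and among them those of highest degree in $\log x$, give an algebraic equation for $v$. This contradicts Proposition 2.

Thus $d<2$. Now (3) expresses each $b_j'$ as a polynomial in $x$ and the $b_l$ with $l>j$. By induction, $b_j\in\mathbb C[x]$. Expanding the coefficients of (6) in a basis of $k$ over $\mathbb C(x)$ gives a non-zero left multiple of $\partial-B$ over $\mathbb C(x,y)$. Let $A_0$ be the minimal monic one. □

### 6.5. Proof of Theorem 1

Here $m\ge2$, $s=n$ and $\deg U<2m$, and the system is not resonant. Suppose that (2) has a non-zero closed-form solution. By Proposition 1 and Lemma 5, there is a compatible operator $A=\sum a_j\partial^j$ over $\mathbb C(x,y)$.

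**• A change of variable.**

Choose a polynomial $\rho$ with $\deg\rho<m$ such that

$$
G=\int_0^x(c-\rho)\qquad\text{and}\qquad V=U-\rho G
$$

satisfy $\deg V\le m$. The coefficients of $\rho$ are determined successively from the top. Indeed, adding $\lambda x^j$ to $\rho$, with $j<m$, changes $\rho G$ by $(\lambda\gamma/n)x^{j+n}$ plus terms of lower degree. We have $\rho=0$ if $\deg U<m$, and $\rho\ne0$ if $\deg U>m$. Equality is excluded by parity.

In the variables $x$ and $w=y+G(x)$, equation (2) reads

$$
(w-G)\,\psi_x=\tfrac12\psi_{ww}+(\rho w+V)\psi_w+c\,\psi, \tag{8}
$$

and $A$ is compatible with it.

**• The coefficients of $A$.**

Use the weights $\omega_\theta$ in the variables $(x,w)$, now for all $\theta\in\mathbb R$. We have $\omega_\theta(w-G)=\max(1,n\theta)$. The degree bounds on $\rho$ and $V$ give, with the notation of Lemma 3,

$$
\omega_\theta(h_0)\le-\theta,\qquad\omega_\theta(h_1)-1<-\theta.
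$$

Moreover $\omega_\theta(h_2)+e-1<-\theta$ whenever $e<2-1/n$. As at the end of the proof of Lemma 4, $e(\theta)$ therefore has derivative zero wherever it is smaller than $2-1/n$.

At $\theta=1/n$, the weight is the same in both systems of variables. So $e(1/n)<2-1/n$ by Lemma 4, and $e(\theta)$ is constant on $\mathbb R$. In particular, each $\omega_\theta(a_j)$ is bounded above on $\mathbb R$.

Letting $\theta\to+\infty$ shows that $a_j(x,w)$ has degree at most $0$ in $x$. Letting $\theta\to-\infty$ shows that it has no pole along $x=0$. By translation, it has no pole along any line $x=\text{const}$.

**• The solutions are polynomials in $x$.**

Every line $x=x_1$ contains a point at which the integrable system formed by $A\psi=0$ and (8) is holomorphic. By Lemma 1, its solutions on strips $\Delta\times\mathbb C$ form a local system of rank $r$ on the $x$-plane. This plane is simply connected, so there is a non-zero entire solution $\psi(x,w)$.

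Let $w$ vary in a small generic disc. As $x\to\infty$, the $a_j$ and their $w$-derivatives are bounded. The $h_i$ and their $w$-derivatives are $O(1/|x|)$. The vector $\Psi=(\psi,\dots,\partial^{r-1}\psi)$ thus satisfies $|\Psi_x|\le C|\Psi|/|x|$. By Gronwall's lemma and Liouville's theorem,

$$
\psi=\sum_{i=0}^N\psi_i(w)\,x^i,\qquad\psi_N\ne0.
$$

**• Conclusion.**

Let $\nu$ be the coefficient of $x^m$ in $V$. The coefficient of $x^{i+m}$ in (8) expresses

$$
\nu\psi_i'+\gamma(1+i/n)\psi_i
$$

as a linear combination of the $\psi_l$, $l>i$, and their derivatives, with coefficients polynomial in $w$. For $i=N$ this forces $\nu\ne0$. Hence $\deg U>m$ and $\rho\ne0$.

By descending induction, all the $\psi_i$ are exponential polynomials. Put $\lambda=-\gamma(1+N/n)/\nu\ne0$. The component of $\psi$ along $e^{\lambda w}$ is a non-zero solution $P(x,w)e^{\lambda w}$ of (8), with $P$ a polynomial. Let $P_*(x)$ be the leading coefficient of $P$ in $w$. The highest power of $w$ in (8) gives $P_*'=\lambda\rho P_*$, which no non-zero polynomial satisfies. □

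### 6.6. Proof of Theorem 2

If $c$ is constant, $p$ is the Gibbs density. Suppose that $m>0$ and that $p$ has a closed form $\psi$. Then $\psi$ is a non-zero solution of (2). By Theorem 1, we may assume $\deg D\ge2n$.

**• Use of the integrability of $p$.**

By Proposition 1, $\psi$ is holomorphic on $\Delta\times\mathbb C$ and has a compatible annihilator $A$ over $k_0(y)$. Graphs over the $x$-axis are never characteristic for (2). Holmgren's uniqueness theorem therefore gives $p=\psi$ on $I\times\mathbb R$, for some interval $I$.

Suppose that $e(A)<0$ for the degree in $y$. For almost every $x\in I$, Gronwall's lemma shows that $\psi(x,\cdot)$ is entire of order less than $1$. It is also integrable on $\mathbb R$. Its primitive is then bounded on $\mathbb R$ and of order less than $1$, so it is constant by the Phragmén–Lindelöf principle. Hence $\psi=0$, a contradiction.

So $e(A)\ge0$. Lemma 5 provides a series $B$ of degree $d\ge0$ and a compatible operator $A_0$ over $\mathbb C(x,y)$ with right factor $\partial-B$. By Lemma 4, applied to $A_0$,

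$$
0\le d\le e(0)=e(1/s)<2-1/s. \tag{9}
$$

**• The case $\deg D=2n$.**

Take $\theta=1/s$ and $e=e(1/s)$, and let $\eta=x^{se}v(z)$ be a non-zero root of $\bar A_0$.

We first show that $v$ has no finite pole. By Lemma 1(ii), there is a non-zero polynomial $\pi$ such that $\pi c_{N,j}\in\mathbb C(x)[y]$ for all $N$ and $j$. Since $e$ is the largest slope, division by $A_0$ does not increase weights. Taking the parts of weight $Ne$ in the division of $\partial^N$ gives

$$
\eta^N=\sum_{j<r}\tilde c_{N,j}\,\eta^j,\qquad\bar\pi\,\tilde c_{N,j}\in\mathbb C(x)[y],
$$

where $\tilde c_{N,j}$ is $\bar c_{N,j}$ or $0$. At a finite pole of $v$, the left side would have a pole of unbounded order as $N\to\infty$, and the right side would not.

By Lemma 3 and (9), we have $\eta_x=\partial(g_0\eta/y)$. In terms of $f=Qv/z$, this reads

$$
\frac{f'}f=\frac{s(e+1)z}{Q(z)}.
$$

The function $f$ is algebraic and has no pole at the roots $z_1,z_2$ of $Q$. So $f'/f$ has at most simple poles there, with non-negative real residues.

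But $\alpha,\gamma>0$. If $z_1=z_2$, the pole is double. Otherwise the residues are

$$
\frac{(e+1)z_1}{z_1-z_2}\qquad\text{and}\qquad\frac{(e+1)z_2}{z_2-z_1}.
$$

They are non-real if the roots are non-real, and they have opposite signs if the roots are real. Each case is a contradiction.

**• The case $\deg D>2n$.**

Now $s>m+1$. Give $x$ and $y$ the weights $1$ and $s$, and put

$$
H_0=\frac{y^2}2+\frac{\alpha x^{2s}}{2s},\qquad\mathcal Y=y\partial_x-U\partial,\qquad\mathcal Y_0=y\partial_x-\alpha x^{2s-1}\partial.
$$

The operator $\mathcal Y$ kills $H$. It raises weights by at most $s-1$, and its leading part is $\mathcal Y_0$.

By (3), there is a series $\Phi=\lambda\log y+\sum_j\phi_j(x)y^j$, with $\lambda\in\mathbb C$ and polynomials $\phi_j$, such that $\Phi_y=B$ and

$$
\mathcal Y\Phi=\tfrac12(\Phi_y^2+\Phi_{yy})+cy\Phi_y+c. \tag{10}
$$

Put $\kappa=(d+1)s$. By (9), $s\le\kappa<3s-1$. A descending induction on $j$ in (10) shows that all terms of $\Phi$ have weight at most $\kappa$. The right side of (10) then has weight at most $\kappa_1+s-1$, where

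$$
\kappa_1=\max(2\kappa-3s+1,\ \kappa+m+1-s)\in(0,\kappa).
$$

A homogeneous series killed by $\mathcal Y_0$ is a constant times a power of $H_0$. In particular, the leading part of $\Phi$ is a non-zero multiple of $H_0^{\kappa/(2s)}$. Subtracting powers of $H$ one after another, we find a finite linear combination $f(H)$ of rational powers of $H$ such that $\Phi-f(H)$ has weight at most $\kappa_1$.

Let $\varphi$ be the component of weight $\kappa_1$ of $\Phi-f(H)$. By (10),

$$
\mathcal Y_0\varphi=y^2\Big(\mu_1H_0^{\kappa/s-2}+\mu_2\,x^mH_0^{\kappa/(2s)-1}\Big),\qquad(\mu_1,\mu_2)\ne(0,0). \tag{11}
$$

We claim that $\varphi$ is algebraic. The operator obtained from $A_0$ by replacing $\partial$ with $\partial+\partial_yf(H)$ has the right factor $\partial-(B-\partial_yf(H))$. The leading parts of its coefficients are algebraic functions. If $\varphi_y\ne0$, then $\varphi_y$ is the leading part of $B-\partial_yf(H)$, and its weight $\kappa_1-s$ exceeds the threshold $e_*=-s$. By (6), it is a root of the initial form of this operator. So $\varphi_y$ is algebraic in every case. Then $\varphi_x$ is algebraic by (11), and $\varphi$ is algebraic by Euler's identity $\kappa_1\varphi=x\varphi_x+sy\varphi_y$.

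Restrict to a generic level curve $H_0=h$. By (11), a form $(\mu_1'+\mu_2'x^m)\,y\,dx$, with $(\mu_1',\mu_2')\ne(0,0)$, has an algebraic primitive on this curve. Taking the trace, we obtain a rational primitive. It has no pole on the smooth affine curve, so its odd part in $y$ is $R(x)y$ with $R$ a polynomial. This gives

$$
R'y^2-\alpha x^{2s-1}R=(\mu_1'+\mu_2'x^m)\,y^2,\qquad y^2=2h-\alpha x^{2s}/s.
$$

The right side is non-zero because $m>0$, so $R\ne0$. Since $h\ne0$, the polynomial $y^2$ divides $R$, and $\deg R\ge2s$. The left side then has degree $\deg R+2s-1\ge4s-1$. The right side has degree at most $2s+m<3s-1$. This contradiction completes the proof of Theorem 2. □
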